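# Fine-tuning against Randomized Policies: Statistical Limits of Pooling Offline and Online Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhan, Lee, Chi and Chen (2023) showed that in tabular hybrid reinforcement learning (RL), offline and online episodes can be pooled wherever the offline data cover a *deterministic* optimal policy. We determine how far this principle extends. Suppose the covered policy randomizes over at most $B$ of the $A$ actions and has concentrability $C$. With $n$ offline and $m$ online episodes, we prove that every learner has error at least

$$\sqrt{H^3S\,\min\Big\{\frac Cm,\ \frac Am,\ \sqrt{\frac{AC}{nm}},\ \frac{BC}{n}\Big\}}$$

up to a logarithmic factor and truncation at $H$, plus a term for the uncovered occupancy. A reward-agnostic algorithm matches this bound up to logarithms after a polynomial burn-in. Pooling therefore fails, and a regime with rate $(nm)^{-1/4}$ appears. Even under full single-policy coverage, hybrid RL has a sample complexity independent of $A$, whereas pure offline and pure online RL both need nearly linearly many episodes in $A$.

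**Keywords:** hybrid RL, policy fine-tuning, minimax lower bounds, randomized policies, concentrability

## 1 Introduction

A hybrid learner has $n$ logged episodes and may collect $m$ more. Consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Two results shape the current understanding of this setting.

- *Under full coverage, combining does not help.* Xie et al. (2021) showed that if a reference policy covers an optimal policy, then it is minimax optimal either to run offline RL on data from that policy or to ignore it.

- *Under partial coverage, episodes can be pooled.* Li et al. (2023) assume that the density ratio of an optimal policy is at most $C$ outside a $\sigma$-fraction of its occupancy. Up to logarithms and lower-order terms, they obtain accuracy $\varepsilon$ once
$$n+m\gtrsim \frac{H^3SC}{\varepsilon^2}\qquad\text{and}\qquad m\gtrsim\frac{H^3SA\min\{H\sigma,1\}}{\varepsilon^2}.\tag{1}$$

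Both results require the covered policy to be deterministic. This looks harmless, since a deterministic optimal policy always exists, but coverage does not survive derandomization. Suppose the data come from a mixture of demonstrators, as Li et al. (2023) allow. If a $1/C$ fraction of them are optimal but break ties differently, then their average is an optimal policy with concentrability at most $C$. No deterministic optimal policy need be well covered. This leads to our question:

> *Does the pooled guarantee (1) extend to randomized policies, and if not, what replaces it?*

### 1.1 Main contributions

- **A lower bound.** Theorem 1 shows that (1) does not extend: an offline episode can be worth only $1/B$ of an online one. The bound holds at all sample sizes, even if the rewards and the behavior policy are known.

- **The minimax rate.** Theorem 2 matches the lower bound up to logarithms after a burn-in. The rate has a regime governed by the product $nm$, in which two individually insufficient budgets are jointly sufficient.

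- **An unbounded hybrid advantage under full coverage.** Theorem 3 gives a guarantee with no dependence on $A$. Its main tool is an entropy inequality (Lemma 3): an inverse-logarithmic share of a policy's randomness can be fixed in advance, at every step, without compounding over the horizon.

### 1.2 Notation

Let $[k]=\{1,\dots,k\}$, $K=n+m$ and $\iota=\log(2HSK)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A positive number divided by zero is $+\infty$.

We call $z=(h,s)$ a *cell* and $x=(z,a)$ a *triple*. For a function $f$ on triples, write $f(z)=\sum_af(z,a)$ and $f(U)=\sum_{x\in U}f(x)$. For nonnegative vectors, $\mathsf{Hel}(f,g)=\|\sqrt f-\sqrt g\|_2$.

## 2 Preliminaries and problem settings

**Episodic finite-horizon MDPs.** The MDP has initial distribution $\rho$, step-dependent transition distributions $P_x$ and deterministic rewards $r(x)\in[0,1]$. The occupancy $d^\pi(x)$ is the probability that policy $\pi$ visits $x$. Its value is $V^\pi=\sum_xd^\pi(x)r(x)$, and it is optimal if $V^\pi=V^\star:=\max_{\pi'}V^{\pi'}$. Every policy has the same occupancy as some Markov policy. We write $\Pi$ for the set of deterministic Markov policies.

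**Sampling mechanism.** The learner receives $n$ independent trajectories from an unknown behavior policy $\pi^{\mathsf{off}}$, possibly a mixture, with occupancy $d^{\mathsf{off}}$. It then collects at most $m$ episodes adaptively. Finally it is told $r$ and outputs a policy $\widehat\pi$.

**Concentrability assumptions.**

**Definition 1.** Let $B\in[A]$, $C\ge1$ and $\sigma\in[0,1]$. A Markov policy $\pi$ is *$(B,C,\sigma)$-covered* if each $\pi(\cdot\mid z)$ is supported on at most $B$ actions and some set $G$ of triples satisfies
$$d^\pi\le Cd^{\mathsf{off}}\ \text{ on }G,\qquad d^\pi(G^{\mathrm c})\le H\sigma .$$

For an optimal policy, $B=1$ is the partial concentrability condition $C^\star(\sigma)\le C$ of Li et al. (2023). The choice $B=A$ allows arbitrary randomization.

**Goal.** We study the minimax risk
$$\mathcal R(n,m)=\inf_{\text{learner}}\ \sup\ \mathbb E\big[V^\star-V^{\widehat\pi}\big].$$
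The supremum is over MDPs and behavior policies for which some optimal policy is $(B,C,\sigma)$-covered. The answer involves
$$\Gamma=\min\Big\{\frac Cm,\ \frac Am,\ \sqrt{\frac{AC}{nm}},\ \frac{BC}n\Big\},\qquad \tau=\min\{H\sigma,1\}.\tag{2}$$

## 3 Algorithm

The following algorithm certifies that our lower bound is tight. It keeps the three-stage layout of Li et al. (2023) but uses different exploration policies. It does not need $B$, $C$ or $\sigma$.

**Stage 1: estimation.**

- *Cloning.* Let $\widehat d^{\mathsf{off}}$ be the empirical occupancy of the first $n_0=\lfloor n/2\rfloor$ offline trajectories. Set $\beta(a\mid z)=\widehat d^{\mathsf{off}}(z,a)/\widehat d^{\mathsf{off}}(z)$, with an arbitrary choice at unvisited cells.

- *Occupancy estimation.* Spend at most $m/3$ episodes on the procedure in Appendix A.1. It returns estimates $\widehat d^\pi$ for all $\pi\in\Pi$, with an error level $\zeta$.

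**Stage 2: online exploration.** Imitating the data may spread samples over too many actions for any one of them to be evaluated. We therefore concentrate on randomly chosen actions.

- *Partially frozen imitation.* Let $\eta=1/(14\iota)$ and $J=\lceil3\iota\rceil$. Let $\omega$ be the distribution on $[m]$ with $\omega_i\propto1/i$, so that $\omega_i\ge1/(2\iota i)$. Independently for each $j\in[J]$ and each cell $z$, draw an i.i.d. list $a^j_{z,1},\dots,a^j_{z,m}$ from $\beta(\cdot\mid z)$. These lists stay fixed across episodes. Define
$$\pi^j(a\mid z)=(1-\eta)\beta(a\mid z)+\eta\sum_{i=1}^m\omega_i\mathbf 1\{a^j_{z,i}=a\}.$$
The policy $\pi^{\mathsf{freeze}}$ picks $j$ uniformly at the start of each episode and follows $\pi^j$.

- *Ranked exploration.* Draw independent $\mathrm{Exp}(1)$ variables $e_x$, and let $\mathrm{rank}(z,a)=|\{a':e_{z,a'}\le e_{z,a}\}|$. For a distribution $\mu$ on $\Pi$, write $\widehat d^\mu=\mathbb E_{\pi\sim\mu}\widehat d^\pi$. The policy $\pi^{\mathsf{explore}}$ is a mixture $\mu$ maximizing
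$$\sum_x\frac{\log\big(\zeta+\widehat d^\mu(x)\big)}{\mathrm{rank}(x)}.\tag{3}$$

**Stage 3: policy learning.** Form two disjoint datasets. Each contains $\lfloor n/4\rfloor$ unused offline trajectories and $\lfloor m/6\rfloor$ episodes from each exploration policy. Run the pessimistic value iteration of Appendix A.2. Given Stages 1 and 2, the expected visit counts in either dataset are
$$\nu=\lfloor n/4\rfloor d^{\mathsf{off}}+\lfloor m/6\rfloor\big(d^{\mathsf{freeze}}+d^{\mathsf{explore}}\big).\tag{4}$$

The *single-deployment variant* omits occupancy estimation and ranked exploration, and hence the term $d^{\mathsf{explore}}$ in (4).

## 4 Main results

**Theorem 1 (lower bound).** Let $H\ge2$, $S\ge4$, $A\ge5$, $C\ge4$, $B\in[A]$ and $\sigma\in[0,1]$. For all $n,m\ge0$ with $K\ge1$,
$$\mathcal R(n,m)\gtrsim\frac{\min\{H,\sqrt{H^3S\Gamma}\}}{\log(2B)}+\min\Big\{H\tau,\sqrt{\frac{H^3SA\tau}m}\Big\},$$
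where the last term is zero if $\tau=0$. The bound also holds for learners that know $r$, $\rho$ and $\pi^{\mathsf{off}}$ from the start.

**Theorem 2 (matching upper bound).** Suppose that $n\ge c_1H^3SA^2$ and $m\ge c_1H^{18}S^{14}A^{14}\iota^2$ for a large enough constant $c_1$. Suppose also that $\sigma=0$ or $\sigma m\ge H^{14}S^{10}A^{10}$. Then for every $(B,C,\sigma)$-covered policy $\pi$, optimal or not, the algorithm satisfies
$$V^\pi-\mathbb E V^{\widehat\pi}\lesssim\iota^2\sqrt{H^3S\Big(\Gamma+\frac{A\tau}m\Big)}.$$

**Theorem 3 (no dependence on $A$).** Let $n,m\ge6$, and suppose that some optimal policy $\pi^\star$ satisfies $d^{\pi^\star}\le Cd^{\mathsf{off}}$. Then the single-deployment variant satisfies
$$V^\star-\mathbb EV^{\widehat\pi}\lesssim\iota^2\sqrt{\frac{H^3SC}m}+\frac{H^4SC}n .$$

We ignore logarithmic factors in the following discussion and write $N_\varepsilon=H^3S/\varepsilon^2$.

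**What replaces the pooled condition.** After the burn-in, accuracy $\varepsilon$ is attainable if and only if $m\gtrsim A\tau N_\varepsilon$ and at least one of the following holds:
$$m\gtrsim\min\{C,A\}N_\varepsilon,\qquad n\gtrsim BCN_\varepsilon,\qquad nm\gtrsim ACN_\varepsilon^2 .$$
For $B=1$ the third alternative is redundant. Thus (1) cannot be improved when $B=1$ and $4\le C\le A$, and its factor $\min\{H\sigma,1\}$ is sharp.

For $B=A$, $C=4$ and $\sigma=0$, every learner fails when $m\ll N_\varepsilon$ and $n\ll AN_\varepsilon$. Yet (1) can then hold with a slack of almost $A$. No $\varepsilon$-independent burn-in removes this gap.

**Three regimes.** For $B=A$, $\sigma=0$ and $4\le C\le A$, the rate after the burn-in is as follows.

| Ratio of sample sizes | Minimax risk |
|---|---|
| $n/m\le A/C$ | $\sqrt{H^3SC/m}$ |
| $A/C\le n/m\le AC$ | $\sqrt{H^3S}\,\big(AC/(nm)\big)^{1/4}$ |
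| $n/m\ge AC$ | $\sqrt{H^3SAC/n}$ |

For example, take $C=A$. Then $n=A^{3/2}N_\varepsilon$ and $m=A^{1/2}N_\varepsilon$ suffice together. Each is a factor $\sqrt A$ too small to suffice alone, even if $\pi^{\mathsf{off}}$ is known.

**Comparisons with pure offline and pure online RL.** Take $B=A$ and $\sigma=0$.

- Pure offline RL needs $ACN_\varepsilon$ episodes by Theorem 1. So does a learner that spends its online budget on perfect imitation of $\pi^{\mathsf{off}}$.
- Pure online RL needs $AN_\varepsilon$ episodes (see the end of Section 6).
- Hybrid RL needs only $m\asymp CN_\varepsilon$ and $n\asymp H^4SC/\varepsilon$ by Theorem 3.

The advantage grows without bound in $A$, although nothing is uncovered. The dichotomy of Xie et al. (2021) therefore depends on their determinism assumption.

## 5 Related works

**Hybrid RL.** The closest works are Li et al. (2023) and Xie et al. (2021). The latter prove an $H^3S\min\{C,A\}/\varepsilon^2$ lower bound on the total number of episodes when $B=1$ and $\sigma=0$. Our hard instances use the layout of about $HS$ parallel bandit problems found there and in Domingues et al. (2021). Nguyen-Tang and Arora (2025) likewise find no worst-case benefit from mixing data under a known policy transfer coefficient. Other hybrid guarantees appear in Wagenmaker and Pacchiano (2023), Tan and Xu (2024), Tan et al. (2024) and Huang et al. (2025). To our knowledge, none gives the product regime or an action-independent tabular rate against randomized policies.

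**Offline RL.** Li et al. (2024a) establish the rate $H^3SC/\varepsilon^2$ for deterministic optimal policies. We use their subsampling idea and their penalties. Ji et al. (2026) use instances with many optimal arms to show that a factor $A$ is unavoidable in offline KL-regularized bandits. The case $m=0$ of Theorem 1 is an MDP counterpart of that phenomenon. Our contribution is the joint dependence on $n$ and $m$.

**Exploration and action subsampling.** Program (3) is a weighted version of the design of Li et al. (2024b). Subsampling arms is standard in bandits with many good arms (Katz-Samuels and Jamieson, 2020; Zhu and Nowak, 2020). In an MDP it also changes the distribution of all later states, which is the difficulty that Lemma 3 addresses. Our roundings use classical rejection sampling and the exponential race underlying the Poisson matching lemma (Li and Anantharam, 2021).

## 6 Analysis of Theorem 1

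We hide about $k$ good actions among $kL$ candidates. The offline data give each candidate a share $1/(kC)$, while an online learner must try about $L$ candidates to meet a good one. The constraint $kL<A$ couples these two difficulties and produces the product regime.

### 6.1 Step 1: constructing the hard instances

Fix integers $k\in[B]$ and $L\ge4$ with $kL\le A-1$. Fix also $\alpha\in(0,1]$ and $u\in[0,1/(kL)]$.

The states are a waiting state, two absorbing states $s_+$ and $s_-$, and $S-3$ decision states. A *decision cell* is a decision state at a step $h\le\lfloor H/2\rfloor$. There are $T=\lfloor H/2\rfloor(S-3)\ge HS/12$ decision cells.

Regardless of the actions, an episode enters each decision cell with probability $\alpha/T$ and enters none with probability $1-\alpha$. Until it enters one, it stays in the waiting state. This is realized by $\rho$ and by step-dependent transitions out of the waiting state.

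At a decision cell $z$, action $a$ leads to $s_+$ with probability $\frac12+\Delta\theta_{z,a}$ and otherwise to $s_-$. Here $\theta_{z,a}\in\{0,1\}$ for the *candidates* $a\in[kL]$, and $\theta_{z,a}=0$ for the other actions. An action is *good* if $\theta_{z,a}=1$. The reward is $1$ in $s_+$ and $0$ elsewhere. We set
$$\lambda=8\log(32k),\qquad \Delta=\min\Big\{\frac1{2\lambda},\ \sqrt{\frac T{32\lambda\alpha un}},\ \sqrt{\frac{TL}{512\alpha m}}\Big\}.\tag{5}$$

At decision cells, the behavior policy plays each candidate with probability $u$ and otherwise plays action $A$. Elsewhere it plays action $A$. Note that $r$, $\rho$ and $\pi^{\mathsf{off}}$ do not depend on $\theta$.

Call $\theta_z$ *valid* if it has at least $k$ good actions. If every $\theta_z$ is valid, let $\pi^\star$ be uniform over $k$ good actions at each decision cell and play action $A$ elsewhere. This policy is optimal. Its density ratio is $1/(ku)$ on the triples it uses at decision cells, and at most $2$ elsewhere.

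Let $\widehat a_z$ be a draw from the action distribution of $\widehat\pi$ upon entering $z$. At least $H/2$ steps remain after a decision, so
$$\mathbb E\big[V^\star-V^{\widehat\pi}\big]\ge\frac{\alpha H\Delta}{2T}\sum_z\mathbb P(\widehat a_z\text{ is not good}).\tag{6}$$

### 6.2 Step 2: showing that good actions cannot be found

**Lemma 1.** Fix a decision cell $z$ and the parameters of all other cells. Draw $(\theta_{z,a})_{a\in[kL]}$ i.i.d. from $\mathrm{Bernoulli}(1/L)$. Then every learner satisfies $p_{\mathsf{suc}}:=\mathbb P(\widehat a_z\text{ is good})\le9/20$.

*Proof.* Fix a candidate $a$ and all parameters except $\theta_{z,a}$. Let $\mathbb P_i$ be the law of the experiment when $\theta_{z,a}=i$. Let $\Lambda$ be the likelihood ratio of the offline data $\mathcal D$ under $\mathbb P_1$ against $\mathbb P_0$.

*Offline data.* Each trajectory visits $(z,a)$ with probability $p=\alpha u/T$. Using $\cosh y-1\le y^2$ for $|y|\le1$, together with (5),
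$$\mathbb E_0\Lambda^\lambda=\Big(1-p+p\,\frac{(1+2\Delta)^\lambda+(1-2\Delta)^\lambda}2\Big)^n\le e^{4np\lambda^2\Delta^2}\le e^{\lambda/8}.$$
Since $\log(4/3)>1/4$, it follows that
$$\mathbb P_1(\Lambda>4/3)\le(3/4)^{\lambda-1}\mathbb E_0\Lambda^\lambda\le\tfrac43e^{-\lambda/8}=\frac1{24k}.\tag{7}$$

*Online data.* Let $N_a$ count the online visits to $(z,a)$, and let $F=\{\widehat a_z=a\}$. By the chain rule,
$$\mathrm{KL}\big(\mathbb P_0(\cdot\mid\mathcal D)\,\|\,\mathbb P_1(\cdot\mid\mathcal D)\big)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0[N_a\mid\mathcal D]\le4\Delta^2\mathbb E_0[N_a\mid\mathcal D].$$
This divergence bounds $\big(\sqrt{\mathbb P_1(F\mid\mathcal D)}-\sqrt{\mathbb P_0(F\mid\mathcal D)}\big)^2$. The inequality $(y+y')^2\le\frac32y^2+3y'^2$ then gives
$$\mathbb P_1(F\mid\mathcal D)\le\tfrac32\mathbb P_0(F\mid\mathcal D)+12\Delta^2\mathbb E_0[N_a\mid\mathcal D].$$
Changing measure on $\{\Lambda\le4/3\}$ and using (7), we obtain
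$$\mathbb P_1(F)\le\frac1{24k}+2\mathbb P_0(F)+16\Delta^2\mathbb E_0N_a.\tag{8}$$

*Averaging.* Multiply (8) by $1/L$, average over the other coordinates of $\theta_z$, and sum over the $kL$ candidates. The prior weight of $\theta_{z,a}=0$ is $(L-1)/L$, and the expected number of online visits to $z$ is at most $\alpha m/T$. Hence
$$p_{\mathsf{suc}}\le\frac1{24}+\frac{2(1-p_{\mathsf{suc}})+16\Delta^2\alpha m/T}{L-1}\le\frac1{12}+\frac23(1-p_{\mathsf{suc}}),$$
where the last step uses (5) and $L\ge4$. Rearranging proves the lemma. ∎

A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980). So $\theta_z$ is valid with probability at least $1/2$. By Lemma 1, with probability at least $1/20$ it is valid and $\widehat a_z$ is not good.

Now draw the $\theta_z$ independently across cells, each conditioned on validity. Every probability in (6) then has prior average at least $1/20$. Thus, for every learner, some valid instance satisfies
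$$\mathbb E\big[V^\star-V^{\widehat\pi}\big]\ge\alpha H\Delta/40.\tag{9}$$
The loss never exceeds $\alpha H\Delta$, so a loss of this order also occurs with constant probability.

### 6.3 Step 3: choosing the parameters

**The covered term.** Take
$$\alpha=1,\quad L=\max\big\{4,\lfloor\min\{A-1,m\Gamma\}\rfloor\big\},\quad k=\min\Big\{B,\Big\lfloor\frac{A-1}L\Big\rfloor\Big\},\quad u=\frac1{kC}.$$
Since $m\Gamma\le\min\{C,A\}$, we have $L\le\min\{C,A-1\}$ and $L\asymp\max\{1,m\Gamma\}$. The parameters are therefore admissible, and $\pi^\star$ is $(B,C,0)$-covered. Moreover,
$$\frac Lm\gtrsim\Gamma,\qquad\frac1{un}=\frac{kC}n\gtrsim\min\Big\{\frac{BC}n,\frac{AC}{nm\Gamma}\Big\}\ge\Gamma .$$
Thus $\Delta\gtrsim\min\{1,\sqrt{HS\Gamma}\}/\log(2B)$, and (9) gives the first term of Theorem 1.

**The uncovered term.** If $\tau>0$, take $\alpha=\tau$, $k=1$, $L=A-1$ and $u=0$. Let $G$ contain all triples outside the decision cells. Then $d^{\pi^\star}(G^{\mathrm c})=\tau\le H\sigma$, so $\pi^\star$ is $(1,2,\sigma)$-covered. Here $\Delta\asymp\min\{1,\sqrt{HSA/(\tau m)}\}$, and (9) gives the second term. The larger of the two terms is at least half their sum, which proves Theorem 1. ∎

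When $n=0$, use the last family with $\alpha=1$ and declare the unknown behavior policy to be $\pi^\star$. This recovers the usual online bound $\mathcal R(0,m)\gtrsim\min\{H,\sqrt{H^3SA/m}\}$ for all $B$, $C$ and $\sigma$.

## 7 Analysis of Theorems 2 and 3

The data may cover a randomized policy $\pi$ too thinly, so we compare $\widehat\pi$ with a random deterministic policy instead.

Call a random $\pi'\in\Pi$ a *rounding* of $\pi$ if each $\pi'(h,s)$ has law $\pi(\cdot\mid h,s)$, conditionally on the choices of $\pi'$ at steps before $h$. Those earlier choices determine $d^{\pi'}(h,s)$. Induction on $h$ therefore gives
$$\mathbb Ed^{\pi'}=d^\pi,\qquad\mathbb EV^{\pi'}=V^\pi.\tag{10}$$
Roundings appear only in the analysis.

### 7.1 Step 1: bounding the error of offline RL

With $\nu$ as in (4), define
$$\psi(x)=\min\{1,\iota/\nu(x)\},\qquad\Phi_\pi(U)=\sum_{x\in U}d^\pi(x)\psi(x).$$

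**Lemma 2.** Given Stages 1 and 2, the following holds with probability at least $1-1/K$. For all policies $\pi$ and all partitions $\mathcal P$ of the triples,
$$V^\pi-V^{\widehat\pi}\lesssim H\sum_{U\in\mathcal P}\sqrt{\min\{1,d^\pi(U)\}\,\Phi_\pi(U)} .$$

The proof is in Appendix B.1. Each summand is at most $\sqrt{\Phi_\pi(U)}$ and also at most $d^\pi(U)$.

### 7.2 Step 2: showing that the exploration policies cover a rounding

**Goodness of $\pi^{\mathsf{freeze}}$.** A step-by-step comparison of $\pi^j$ with $\beta$ loses a factor $(1-\eta)^H$, which would force $\eta\lesssim1/H$. The next lemma avoids this loss.

**Lemma 3.** Let $\beta$ be a Markov policy. Let $\xi_z$ be independent random action distributions with $\mathbb E\xi_z=\beta(\cdot\mid z)$. For $\eta\in(0,1)$, put $\pi^\xi(\cdot\mid z)=(1-\eta)\beta(\cdot\mid z)+\eta\xi_z$. For every cell $y$ with $d^\beta(y)>0$, the ratio $Z=d^{\pi^\xi}(y)/d^\beta(y)$ satisfies
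$$\mathbb EZ=1,\qquad\mathbb E[Z\log Z]\le\eta\log\frac1{d^\beta(y)},\qquad\mathbb P\Big(Z\le\frac12\Big)\le7\eta\log\frac1{d^\beta(y)}.$$

*Proof.* Independence across steps gives $\mathbb Ed^{\pi^\xi}=d^\beta$, so $\mathbb EZ=1$.

Let $t$ be the step of $y$. Let $g_h(s)$ be the probability of reaching $y$ from $(h,s)$ under $\beta$, and let $q_h(s,a)=P_{h,s,a}g_{h+1}$. Define
$$Y_h=\sum_sd^{\pi^\xi}(h,s)g_h(s),\qquad h\le t.$$
As the $\xi_z$ are revealed step by step, $(Y_h)$ is a positive martingale with $Y_1=d^\beta(y)$ and $Y_t=d^{\pi^\xi}(y)$. States with $g_h(s)=0$ contribute nothing to $Y_{h+1}$ almost surely. Omitting them,
$$\frac{Y_{h+1}}{Y_h}=(1-\eta)\cdot1+\eta\sum_{s,a}\frac{d^{\pi^\xi}(h,s)g_h(s)\xi_{h,s}(a)}{Y_h}\cdot\frac{q_h(s,a)}{g_h(s)}.$$
This is a convex combination of $1$ and the ratios $q_h/g_h$. Let $\varphi(v)=v\log v$, which is convex with $\varphi(0)=\varphi(1)=0$. The martingale property and two applications of Jensen's inequality give
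$$\begin{aligned}\mathbb E\varphi(Y_{h+1})-\mathbb E\varphi(Y_h)&=\mathbb E\big[Y_h\varphi(Y_{h+1}/Y_h)\big]\\&\le\eta\sum_{s,a}d^\beta(h,s,a)\,q_h(s,a)\log\frac{q_h(s,a)}{g_h(s)}\\&=\eta\,\mathbb E_\beta\big[\varphi(q_h(s_h,a_h))-\varphi(g_h(s_h))\big]\\&\le\eta\,\mathbb E_\beta\big[\varphi(g_{h+1}(s_{h+1}))-\varphi(g_h(s_h))\big].\end{aligned}$$

Sum over $h<t$. Since $g_t$ is $\{0,1\}$-valued and $\mathbb E_\beta\varphi(g_1(s_1))\ge\varphi(Y_1)$, we obtain
$$\mathbb E\varphi(Y_t)-\varphi(Y_1)\le-\eta\varphi(Y_1).$$
Dividing by $Y_1$ proves the second claim. The function $v\log v-v+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$, so Markov's inequality gives the third. ∎

**Lemma 4.** Condition on $\beta$. Suppose that a Markov policy $\pi$ satisfies $d^\pi\le Cd^\beta$ on a set $G$, where $C\ge1$. Then $\pi$ has a rounding $\pi'$, depending on the frozen lists, such that
$$\mathbb E\Phi_{\pi'}(G)\lesssim\iota^4HSC/m.$$

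*Proof.* Let $j(z)$ be the first $j$ with $d^{\pi^j}(z)\ge d^\beta(z)/2$, or $1$ if there is none. It depends only on lists at steps before that of $z$. Let $\Omega$ be the event that such a $j$ exists for every cell with $d^\beta(z)\ge1/m$. By Lemma 3, $\mathbb P(\Omega^{\mathrm c})\le HS2^{-J}\le1/K$.

Extend each list to an infinite i.i.d. sequence, and construct $\pi'$ in increasing order of steps. At cells with $d^\pi(z)=0$, draw from $\pi$ independently. At any other cell, put
$$p(a)=\pi(a\mid z)\mathbf 1\{(z,a)\in G\},\qquad\bar p=\sum_ap(a),\qquad R_z=\frac{Cd^\beta(z)}{d^\pi(z)}.$$
By assumption, $p(a)\le R_z\beta(a\mid z)$. Choose $\pi'(z)$ as follows.

- With probability $1-\bar p$, draw from $\pi(\cdot\mid z)$ conditioned on $(z,a)\notin G$, and set $I_z=0$.
- With probability $\bar p$, scan list $j(z)$ at $z$, accepting an entry $a$ with probability $p(a)/(R_z\beta(a\mid z))$. Take the first accepted entry, and let $I_z$ be its index.

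Given everything at earlier steps, the scanned list is i.i.d. from $\beta(\cdot\mid z)$. Each entry is accepted with probability $\bar p/R_z$, and the accepted action has law $p/\bar p$. Hence $\pi'$ is a rounding, and the conditional mean of $I_z$ is at most $R_z$. By (10),
$$\mathbb E\big[d^{\pi'}(z)I_z\big]\le Cd^\beta(z).\tag{11}$$

Suppose that $\Omega$ holds, $d^\pi(z)>0$ and $x=(z,\pi'(z))\in G$. Then $I_z\ge1$ and $d^\beta(z)>0$. If $I_z\le m$ and $d^\beta(z)\ge1/m$, we have $d^{\mathsf{freeze}}(x)\ge\eta\,\omega_{I_z}d^\beta(z)/(2J)$, and so
$$\psi(x)\lesssim\frac{\iota^4I_z}{m\,d^\beta(z)}.$$
In the remaining cases the right-hand side is at least $1$, so this bound still holds. Multiply by $d^{\pi'}(z)$, sum over cells and apply (11). The event $\Omega^{\mathrm c}$ contributes at most $H/K$. ∎

**Goodness of $\pi^{\mathsf{explore}}$.**

**Lemma 5.** On the event of Lemma 7 in Appendix A.1, each $\pi\in\Pi$ has a set $X_\pi$ of triples such that, for all $k\ge1$,
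$$d^\pi(X_\pi)\lesssim HSA\iota\zeta,\qquad\Phi_\pi\big(\{x\notin X_\pi:\mathrm{rank}(x)\le k\}\big)\lesssim\frac{\iota^2HSk}m .$$

**Goodness of cloning.**

**Lemma 6.** Let $\kappa$ be a fixed function with values in $[0,C]$ such that $\kappa d^{\mathsf{off}}$ is the occupancy of some policy. Put $f=\kappa\widehat d^{\mathsf{off}}$. Let $\widetilde\pi$ be a Markov policy with $f(z,a)=f(z)\widetilde\pi(a\mid z)$. Then
$$\mathbb E\,\mathsf{Hel}^2(d^{\widetilde\pi},f)\le\frac{4H^3SC}{n_0}.$$
In particular, $\mathbb E\,\mathsf{Hel}^2(d^\beta,\widehat d^{\mathsf{off}})\le4H^3S/n_0$. In addition, $\mathbb E\,\mathsf{Hel}^2(d^\beta,d^{\mathsf{off}})\le10H^3SA/n_0$.

Lemmas 5 and 6 are proved in Appendices B.2 and B.3. We apply Lemma 6 through the elementary bound
$$f(\{x:f(x)>4g(x)\})\le4\,\mathsf{Hel}^2(f,g).\tag{12}$$

### 7.3 Step 3: putting the pieces together

**Proof of Theorem 2.** Let $G$ be as in Definition 1. Since $\Gamma\ge1/K$, we may discard events of probability $O(1/K)$. The offline part of (4) gives
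$$d^\pi(x)\psi(x)\le\frac{\iota\,d^\pi(x)}{\lfloor n/4\rfloor d^{\mathsf{off}}(x)}\lesssim\frac{\iota C}n\qquad\text{for }x\in G\text{ with }d^\pi(x)>0.\tag{13}$$
By (10), the same bound holds for $\mathbb E[d^{\pi'}(x)\psi(x)]$ for any rounding $\pi'$.

First suppose that $\sigma=0$ and $\Gamma<1/m$. Then $\Gamma=BC/n$, because $\sqrt{AC/(nm)}<1/m$ implies $AC/n<\sqrt{AC/(nm)}$. The policy $\pi$ uses at most $HSB$ triples. Lemma 2, applied to $\pi$ with the trivial partition, and (13) prove the claim.

In every other case, the hypotheses imply that
$$\varepsilon_0:=H^2SA\iota\zeta\lesssim\frac{H^7S^5A^5\iota^2}m\lesssim\iota^2\sqrt{\Gamma+\tau/m}.$$
Take a rounding $\pi'$ and a possibly random set $U$, and write $X=X_{\pi'}$. Apply Lemma 2 to the partition $\{U^{\mathrm c}\setminus X,\ U\setminus X,\ X\}$. Lemma 5 with $k=A$, equation (10) and Jensen's inequality give
$$V^\pi-\mathbb EV^{\widehat\pi}\lesssim H\sqrt{\mathbb E\Phi_{\pi'}(U^{\mathrm c}\setminus X)}+\iota\sqrt{\frac{H^3SA\min\{1,\mathbb Ed^{\pi'}(U)\}}m}+\varepsilon_0+\frac HK.\tag{14}$$
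The expectation of $\Phi$ is taken off the discarded events. We choose $\pi'$ and $U$ according to which term attains the minimum in (2).

*Case 1: $\Gamma=A/m$.* Take any rounding, and let $U$ contain all triples.

*Case 2: $\Gamma=BC/n$.* Take any rounding and $U=G^{\mathrm c}$. Then $\mathbb Ed^{\pi'}(U)\le H\sigma$, and (13) gives $\mathbb E\Phi_{\pi'}(G)\lesssim\iota HS\Gamma$.

*Case 3: $\Gamma=\sqrt{AC/(nm)}$.* Let $t=\sqrt{An/(Cm)}$, so that $tC/n=A/(tm)=\Gamma$. The inequalities $\Gamma\le A/m$ and $\Gamma\le AC/n$ imply $1\le t\le A$. Take $U=G^{\mathrm c}$ and
$$\pi'(z)=\arg\min_a\ e_{z,a}/\pi(a\mid z).$$
The minimizers are independent with laws $\pi(\cdot\mid z)$, and each minimum is $\mathrm{Exp}(1)$.

Call $(z,a)$ *heavy* if $\pi(a\mid z)\ge1/t$, and *light* otherwise. There are at most $HSt$ heavy triples. By (13), those in $G$ contribute $O(\iota HS\Gamma)$ to $\mathbb E\Phi_{\pi'}$.

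With probability at least $1-1/K$, every minimum is at most $\iota$ and every cell has at most $6\iota A/t$ actions with $e_{z,a}\le\iota/t$. The second statement follows from the Chernoff bound, since the expected count is at most $\iota A/t$ and $A/t\ge1$. On this event, every light triple used by $\pi'$ has $e_x\le\iota/t$, and hence rank at most $6\iota A/t$. By Lemma 5, the light triples outside $X$ contribute $O(\iota^3HS\Gamma)$.

*Case 4: $\Gamma=C/m$.* Let $U^{\mathrm c}=G\cap\{d^{\mathsf{off}}\le4d^\beta\}$, on which $d^\pi\le4Cd^\beta$. Conditionally on $\beta$, Lemma 4 supplies a rounding with $\mathbb E\Phi_{\pi'}(U^{\mathrm c})\lesssim\iota^4HS\Gamma$. By (12), Lemma 6 and $n\ge c_1H^3SA^2$,
$$\mathbb Ed^{\pi'}(U)=\mathbb Ed^\pi(U)\le H\sigma+4C\,\mathbb E\,\mathsf{Hel}^2(d^{\mathsf{off}},d^\beta)\le H\sigma+C/A.$$

In each case, (14) gives the stated bound. ∎

**Proof of Theorem 3.** Let $\kappa=d^{\pi^\star}/d^{\mathsf{off}}$, with $\kappa=0$ where $d^{\mathsf{off}}=0$. Define $f$ and $\widetilde\pi$ as in Lemma 6, taking $\widetilde\pi(\cdot\mid z)=\pi^\star(\cdot\mid z)$ where $f(z)=0$. Here we take $\pi^\star$ to be Markov without loss of generality.

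At every cell, $\widetilde\pi$ uses only actions that $\pi^\star$ uses. By induction, it visits only triples that $\pi^\star$ visits. Every policy satisfies
$$V^\star-V^\pi=\sum_{h,s,a}d^\pi(h,s,a)\big(V_h^\star(s)-Q_h^\star(s,a)\big),$$
with nonnegative summands. Hence $\widetilde\pi$ is optimal.

Let $G=\{d^{\widetilde\pi}\le16Cd^\beta\}$. Since $f\le C\widehat d^{\mathsf{off}}$, a triple outside $G$ either has $d^{\widetilde\pi}>4f$, or has both $d^{\widetilde\pi}\le4C\widehat d^{\mathsf{off}}$ and $\widehat d^{\mathsf{off}}>4d^\beta$. By (12) and Lemma 6,
$$\mathbb Ed^{\widetilde\pi}(G^{\mathrm c})\le4\,\mathbb E\,\mathsf{Hel}^2(d^{\widetilde\pi},f)+16C\,\mathbb E\,\mathsf{Hel}^2(\widehat d^{\mathsf{off}},d^\beta)\lesssim\frac{H^3SC}n.$$

Condition on the first $n_0$ trajectories and round $\widetilde\pi$ by Lemma 4. Applying Lemma 2 with the partition $\{G,G^{\mathrm c}\}$ and taking expectations gives
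$$V^\star-\mathbb EV^{\widehat\pi}\lesssim H\sqrt{\frac{\iota^4HSC}m}+H\,\mathbb Ed^{\widetilde\pi}(G^{\mathrm c})+\frac HK,$$
which proves the theorem. ∎

## 8 Discussion

Offline and online episodes are interchangeable on the covered region when the covered policy is deterministic. Once it randomizes, they play different roles. Offline data indicate where good actions are plentiful, while online data allow a few of those actions to be tested repeatedly. The quantity $\Gamma$ describes the resulting trade-off.

Our bounds match only up to logarithms, for $C\ge4$, and after a polynomial burn-in. The large online burn-in in Theorem 2 comes from the occupancy estimator, and we do not know whether the product regime can be attained without one. We also do not claim that the term $H^4SC/n$ in Theorem 3 has the optimal dependence on $H$.

## A Subroutines from prior works

### A.1 Subroutine: occupancy estimation

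The following result is due to Li et al. (2024b). We use the form stated in Li et al. (2023, Lemma 1), with its additive error terms bounded by a single quantity $\zeta$.

**Lemma 7.** Suppose that $m\ge cH^{18}S^{14}A^{14}\log^2(HSA/\delta)$ for a large enough constant $c$. A reward-independent procedure using at most $m/3$ episodes returns nonnegative estimates $\widehat d^\pi$ such that, with probability at least $1-\delta$,
$$\tfrac12\widehat d^\pi(x)-\zeta\le d^\pi(x)\le2\widehat d^\pi(x)+\zeta\qquad\text{for all }\pi\in\Pi\text{ and all }x.$$
Here $\zeta=c_\zeta H^5S^4A^4\log(HSA/\delta)/m$ for a universal constant $c_\zeta$.

We take $\delta=1/K$. Since $A\le m$, we have $\log(HSA/\delta)\le2\iota$.

### A.2 Subroutine: pessimistic value iteration

This is the method of Li et al. (2024a), with subsampling performed per triple. Call the two datasets *main* and *auxiliary*, with visit counts $N^{\mathsf{main}}$ and $N^{\mathsf{aux}}$. For a large constant $c_0$, put
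$$M_0(x)=\big\lfloor\max\{N^{\mathsf{aux}}(x)/3-c_0\iota,\,0\}\big\rfloor,\qquad M(x)=\min\{M_0(x),N^{\mathsf{main}}(x)\}.$$
Let $\widehat P_x$ be the empirical distribution of the first $M(x)$ successors of $x$ in the main dataset, chosen arbitrarily if $M(x)=0$. Starting from $\widehat V_{H+1}=0$, compute for $x=(h,s,a)$
$$\widehat Q(x)=\max\{r(x)+\widehat P_x\widehat V_{h+1}-b(x),\,0\},\qquad\widehat V_h(s)=\max_a\widehat Q(h,s,a),$$
and let $\widehat\pi$ be greedy. The penalty is $b(x)=H$ if $M(x)<2$, and otherwise
$$b(x)=\min\Big\{H,\ c_{\mathsf b}\sqrt{\frac{\iota\widehat v(x)}{M(x)}}+\frac{c_{\mathsf b}H\iota}{M(x)}\Big\}.$$
Here $\widehat v(x)$ is the unbiased sample variance of $\widehat V_{h+1}$ over those successors, and $c_{\mathsf b}$ is a large constant.

## B Proofs of technical lemmas

### B.1 Proof of Lemma 2

**Counts.** Each count $N(x)$ is a sum of independent Bernoulli variables with total mean $\nu(x)$, and $\sum_x\nu(x)\le HK$. We claim that with probability at least $1-1/(2K)$, both datasets satisfy
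$$\nu(x)/2-c_0\iota/2\le N(x)\le3\nu(x)/2+c_0\iota\qquad\text{for all }x.$$
For the at most $HK$ triples with $\nu(x)>1$, this is Bernstein's inequality. For the others, the lower bound is trivial. The upper bound follows by summing $\mathbb P(N(x)\ge k)\le\nu(x)/k!$ with $k=\lceil c_0\iota\rceil$. Neither union bound involves $A$. On this event,
$$M=M_0\ge\nu/6-3c_0\iota.\tag{15}$$

**Penalties.** Condition on the auxiliary data. Generate the main data by giving each triple $x$ an independent i.i.d. sequence from $P_x$ and reading the next unused entry at each visit.

Consider value iteration on the first $M_0(x)$ entries of each sequence. It agrees with the algorithm on the event (15). In this run, $\widehat V_{h+1}$ is independent of the sequences at step $h$. Write $v(x)=\mathrm{Var}_{P_x}(\widehat V_{h+1})$.

For $M\ge2$ i.i.d. variables in $[0,H]$, the sample and true standard deviations differ by at most $H\sqrt{2\log(2/\delta)/(M-1)}$ with probability at least $1-\delta$ (Maurer and Pontil, 2009, Theorem 10). Combine this with Bernstein's inequality and a union bound over the at most $HK$ triples with $M_0\ge2$. With total probability at least $1-1/K$,
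$$\big|(\widehat P_x-P_x)\widehat V_{h+1}\big|\le b(x)\lesssim\sqrt{v(x)\psi(x)}+H\psi(x)\qquad\text{for all }x.\tag{16}$$
The second inequality uses $M\ge\nu/12$ when $\nu>36c_0\iota$, and $b\le H$ otherwise.

**Values and variances.** By (16) and backward induction, $\widehat V_h\le V_h^{\widehat\pi}$. Also,
$$\widehat V_h(s)\ge r(x)+P_x\widehat V_{h+1}-2b(x)\qquad\text{for all }x=(h,s,a).$$
Hence every policy satisfies $V^\pi-V^{\widehat\pi}\le2D$, where $D=\sum_xd^\pi(x)b(x)$.

Put $W_h=H-\widehat V_h\in[0,H]$. Then $W_h(s)\le P_xW_{h+1}+2b(x)$, and telescoping gives
$$\sum_xd^\pi(x)v(x)\le H^2+\sum_xd^\pi(x)\big[W_h(s)^2-(P_xW_{h+1})^2\big]\le H^2+4HD.\tag{17}$$

**Conclusion.** Let $\Sigma$ be the sum over $\mathcal P$ in the lemma. We may assume $\Sigma<1$, since otherwise the claim is trivial. Because $\Phi_\pi(U)\le d^\pi(U)$, each $\Phi_\pi(U)$ is then at most its summand. Thus $\sum_U\Phi_\pi(U)\le\Sigma<1$.

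By (16), (17) and Cauchy–Schwarz, $D\lesssim\sqrt{H^2+4HD}+H$, so $D\lesssim H$. Using (17) again, together with $v\le H^2$,
$$\sum_{x\in U}d^\pi(x)v(x)\lesssim H^2\min\{1,d^\pi(U)\}.$$
Applying Cauchy–Schwarz to (16) separately on each $U$ now gives $D\lesssim H\Sigma$. ∎

### B.2 Proof of Lemma 5

First-order optimality of $\mu$ in (3) gives, for every $\pi\in\Pi$,
$$\sum_x\frac{\widehat d^\pi(x)}{\mathrm{rank}(x)\,(\zeta+\widehat d^\mu(x))}\le\sum_x\frac1{\mathrm{rank}(x)}\le2HS\iota.\tag{18}$$

Let $X_\pi=\{\widehat d^\pi<\zeta\}\cup\{\widehat d^\mu<4\zeta\}$. The first set has $\widehat d^\pi$-mass at most $HSA\zeta$. By (18), the second has $\widehat d^\pi$-mass at most $10HSA\iota\zeta$. Lemma 7 then gives the bound on $d^\pi(X_\pi)$.

Outside $X_\pi$, Lemma 7 gives $d^\pi\le3\widehat d^\pi$ and $d^{\mathsf{explore}}\ge(\zeta+\widehat d^\mu)/5$. The second claim follows from (4) and (18). ∎

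### B.3 Proof of Lemma 6

If $Y$ is an average of $n_0$ i.i.d. variables in $[0,C]$, then
$$\mathbb E\big(\sqrt Y-\sqrt{\mathbb EY}\big)^2\le\frac{\mathrm{Var}(Y)}{\mathbb EY}\le\frac C{n_0},\tag{19}$$
and the left-hand side vanishes if $\mathbb EY=0$.

Let $p_h$, $\bar f_h$ and $\widetilde p_h$ be the step-$h$ state marginals of $\kappa d^{\mathsf{off}}$, $f$ and $d^{\widetilde\pi}$. Put $F_{h+1}=\sum_{s,a}f(h,s,a)P_{h,s,a}$. Each coordinate of $F_{h+1}$ and of $\bar f_{h+1}$ is an average of the kind in (19). Both vectors have mean $p_{h+1}$, because $\kappa d^{\mathsf{off}}$ is an occupancy.

The same Markov kernel maps $\widetilde p_h$ to $\widetilde p_{h+1}$ and $\bar f_h$ to $F_{h+1}$. Markov kernels contract $\mathsf{Hel}$ on nonnegative vectors, so
$$\mathsf{Hel}(\widetilde p_{h+1},\bar f_{h+1})\le\mathsf{Hel}(\widetilde p_h,\bar f_h)+\mathsf{Hel}(F_{h+1},p_{h+1})+\mathsf{Hel}(p_{h+1},\bar f_{h+1}).$$
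Since $\widetilde p_1=p_1=\rho$, Minkowski's inequality and (19) give
$$\big(\mathbb E\,\mathsf{Hel}^2(\widetilde p_h,\bar f_h)\big)^{1/2}\le(2h-1)\sqrt{SC/n_0}.$$

The vectors $d^{\widetilde\pi}$ and $f$ have the same conditional action distributions. Therefore $\mathsf{Hel}^2(d^{\widetilde\pi},f)=\sum_h\mathsf{Hel}^2(\widetilde p_h,\bar f_h)$, which proves the first claim. Taking $\kappa\equiv1$ gives the second. Finally, (19) gives $\mathbb E\,\mathsf{Hel}^2(\widehat d^{\mathsf{off}},d^{\mathsf{off}})\le HSA/n_0$, and the third claim follows from the triangle inequality. ∎
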